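\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of the Structural Observability Criterion\\ for Switched Linear Systems with Linearly Generated Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous-time switched linear systems whose unknown inputs obey linear dynamics and whose matrix entries are fixed zeros or independent parameters. The criterion of Reed, Ramos, Bogdan and Pequito says that the state and inputs can be recovered, for some parameter values and some known switching signal, exactly when every variable has a path to an output and the stacked mode and output matrices have full generic column rank. First, we give a short, self-contained proof. Its core is one parameter count and one evaluation at a $0/1$ matrix. We then recover the authors' theorem on the minimum placement of dedicated sensors by counting the edges of a matching.
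\end{abstract}

\section{Introduction}

Switched linear models describe plants that move among finitely many operating regimes, such as a power network before and after a line fault. Often one knows which variables interact in each regime, but not how strongly. One then asks whether the interaction pattern allows the state, and the disturbances acting on it, to be reconstructed from the measurements. Reed, Ramos, Bogdan and Pequito~\cite[Theorem~7]{reed} answer this with an accessibility condition and a rank condition, on which they base an optimal sensor placement algorithm.

For one mode, the criterion is the dual of the structural controllability theorem of Lin~\cite{lin} and of Shields and Pearson~\cite{shields}. For several modes, the proof in~\cite{reed} appeals by duality to Pequito and Pappas~\cite{pequito}, who in turn rely on Liu, Lin and Chen~\cite{liu}. The argument in~\cite{liu} applies a single-mode result~\cite[Lemma~14.1]{reinschke} to linear combinations of the modes, and then passes from null vectors of these combinations to a null vector common to all modes. Zhang, Xia and Li~\cite{zhang} reported a gap in the proof of the controllability criterion. They gave a complete proof by developing multi-layer dynamic graphs and generalized stems, buds and cacti.\footnote{This description follows the abstract of~\cite{zhang}; its full text was not available to us.} Theirs is the closest complete proof that we know of.

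Our contribution is a proof that needs no auxiliary graph, no decomposition into stems and buds, and no earlier theorem on structured or switched systems. As in~\cite{liu}, we start from the fact that accessibility makes the sum of the modes generically nilpotent on the unobservable subspace, and we prove this fact directly. The step that we believe to be new comes next. Nilpotency allows us to append rows to the observability matrix that still annihilate the unobservable subspace. The enlarged matrix already has full rank when the entries of a single matching are set to one and all other entries to zero. Thus the paths and the matching are used separately, and never have to be fitted into one subgraph.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} states the results and illustrates the argument, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

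\section{Problem statement}\label{sec:problem}

Fix times $t_0<T_f$ and consider
\begin{equation}\label{eq:system}
\dot x=A_{\sigma(t)}x+F_{\sigma(t)}d,\qquad
\dot d=Q_{\sigma(t)}d,\qquad
y=Cx+Dd,
\end{equation}
with state $x\in\mathbb R^n$, unknown input $d\in\mathbb R^p$ and output $y\in\mathbb R^q$. A \emph{switching signal} $\sigma$ takes values in $\{1,\dots,m\}$ and is piecewise constant, with finitely many pieces, each of positive length. Put
\[
N=n+p,\qquad
z=\begin{bmatrix}d\\x\end{bmatrix},\qquad
M_k=\begin{bmatrix}Q_k&0\\F_k&A_k\end{bmatrix},\qquad
H=\begin{bmatrix}D&C\end{bmatrix}.
\]
Then $\dot z=M_{\sigma(t)}z$ and $y=Hz$. In~\cite{reed}, the matrices $M_k$ and $H$ are called $A_k'$ and $C'$.

Only the patterns $\bar M_k$ and $\bar H$, with entries in $\{0,\star\}$, are given. A \emph{realization} assigns an arbitrary real number to each $\star$, or \emph{free entry}. These choices are independent of one another, also across modes.

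\begin{definition}\label{def:obs}
A realization is \emph{state and input observable} under a known signal $\sigma$ if the output on $[t_0,T_f]$ determines $x(t_0)$ and the function $d$ on $[t_0,T_f]$. The system is \emph{structurally state and input observable} if this holds for some realization and some $\sigma$.\hfill$\circ$
\end{definition}

Since $d(t_0)$ and $\sigma$ determine $d$, the first property says that only $z(t_0)=0$ produces the zero output.

\begin{remark}
The criterion in~\cite{reed} leaves the quantifier on $\sigma$ implicit. It must be existential, as it is in~\cite{liu,pequito}. For instance, take the chain $d\to x_1\to x_2\to x_3\to y$, where $x_2\to x_3$ is present only in mode~1 and $x_1\to x_2$ only in mode~2. Both conditions of Theorem~\ref{th:main} below hold. However, if $\sigma$ visits mode~1 just once, the output depends on only two numbers: $x_3(t_0)$ and the value of $x_2$ during that visit.\hfill$\diamond$
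\end{remark}

A set $\mathcal J\subseteq\{1,\dots,N\}$ of \emph{dedicated sensors} corresponds to the pattern $\bar H$ that has one row for each $j\in\mathcal J$, whose only free entry is in column $j$. The placement problem is
\begin{equation}\tag{$\mathcal P_1$}
\min|\mathcal J|\quad\text{such that \eqref{eq:system}, with sensors $\mathcal J$, is structurally state and input observable.}
\end{equation}

\section{Structural Observability and Minimum Sensor Placement}\label{sec:main}

The \emph{generic rank}, or g-rank, of a pattern is the largest rank of its realizations. Semicolons denote vertical stacking. The digraph $\mathcal G$ has vertices $z_1,\dots,z_N,y_1,\dots,y_q$. It has an edge $z_j\to z_i$ when $(\bar M_k)_{ij}=\star$ for some $k$, and an edge $z_j\to y_i$ when $\bar H_{ij}=\star$.

\begin{theorem}[{\cite[Theorem~7]{reed}}]\label{th:main}
System~\eqref{eq:system} is structurally state and input observable, in the sense of Definition~\ref{def:obs}, if and only if
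\begin{enumerate}
\item[(i)] every $z_j$ has a path in $\mathcal G$ to an output vertex, and
\item[(ii)] $\text{\upshape g-rank}\,[\bar M_1;\dots;\bar M_m;\bar H]=N$.
\end{enumerate}
In that case, almost every realization is state and input observable under some switching signal.\hfill$\circ$
\end{theorem}

The proof has three steps. For a word $w=(k_1,\dots,k_\ell)$ in the modes, write $|w|=\ell$ and $M_w=M_{k_\ell}\cdots M_{k_1}$. The empty word gives the identity. Define
\[
U=\{v\in\mathbb R^N: HM_wv=0\text{ for all words }w\},\qquad S=M_1+\dots+M_m.
\]
Thus $U$ is the largest subspace of $\ker H$ that is invariant under every $M_k$. The first step is the classical observability test for switched systems; see~\cite{sun}.

\begin{lemma}\label{lem:signal}
A realization is state and input observable under some switching signal if and only if $U=0$.\hfill$\circ$
\end{lemma}

Following common practice~\cite{murota}, call a realization \emph{generic} if its free entries are algebraically independent over $\mathbb Q$. Almost every realization is generic, because there are countably many nonzero rational polynomials and each vanishes on a null set.

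The second step uses only condition~(i). It is a form of the known fact that accessibility excludes nonzero unobservable eigenvalues~\cite[Lemma~14.1]{reinschke}. We prove it by a dimension count of a standard kind.

\begin{lemma}\label{lem:nil}
If (i) holds, then $S^NU=0$ for every generic realization.\hfill$\circ$
\end{lemma}

The third step uses only condition~(ii). Let $K$ be the matrix obtained by stacking the blocks
\begin{equation}\label{eq:K}
HM_w\quad(|w|<N)\qquad\text{and}\qquad S^NM_w\quad(|w|=N).
\end{equation}

\begin{lemma}\label{lem:rank}
If (ii) holds, then $K$ is injective for every generic realization.\hfill$\circ$
\end{lemma}

Sufficiency follows at once: Lemma~\ref{lem:nil} gives $KU=0$, and Lemma~\ref{lem:rank} then gives $U=0$.

\begin{remark}
Nilpotency alone does not produce a common null vector that would contradict~(ii). A classical example is the space of matrices
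$\left[\begin{smallmatrix}0&a&0\\b&0&a\\0&-b&0\end{smallmatrix}\right]$,
which are all nilpotent but have no common nonzero null vector. Lemma~\ref{lem:rank} avoids this difficulty because the rank of $K$ can be tested at a realization of our choice.\hfill$\diamond$
\end{remark}

We turn to sensor placement. A \emph{target-SCC} is a strongly connected component of the subgraph on $z_1,\dots,z_N$ from which no edge of that subgraph leaves. A \emph{matching} of a pattern is a set of free entries in distinct rows and distinct columns.

\begin{corollary}[{\cite[Corollary~9]{reed}}]\label{cor:graph}
System~\eqref{eq:system} is structurally state and input observable if and only if every target-SCC has an edge to an output vertex and $[\bar M_1;\dots;\bar M_m;\bar H]$ has a matching of size $N$.\hfill$\circ$
\end{corollary}

The algorithm below is that of~\cite{reed,pequito} with its edge weights removed. Those papers choose a particular maximum matching in Step~3, so our analysis covers their version too. For one mode, reductions to unweighted matching appear in~\cite{olshevsky,assadi}.

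\begin{algorithm}[H]
\caption{Dedicated sensor placement}\label{alg:main}
\begin{algorithmic}[1]
\STATE Find the target-SCCs $\mathcal S_1,\dots,\mathcal S_\alpha$.
\STATE Form the $\alpha\times N$ pattern $\bar T$ with $\bar T_{ij}=\star$ exactly when $z_j\in\mathcal S_i$.
\STATE Find any maximum matching of $[\bar M_1;\dots;\bar M_m;\bar T]$, and let $\nu$ be its size.
\STATE Let $\mathcal J$ be the set of columns not matched to a row of $[\bar M_1;\dots;\bar M_m]$.
\STATE For each unmatched row $i$ of $\bar T$, add to $\mathcal J$ the index of one vertex of $\mathcal S_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem~11]{reed}}]\label{th:placement}
Algorithm~\ref{alg:main} solves $\mathcal P_1$, and the minimum number of dedicated sensors is $N+\alpha-\nu$. The algorithm can be implemented in time $O((mN+\alpha)^\varsigma)$ for every fixed $\varsigma>2$.\hfill$\circ$
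\end{theorem}

\subsection*{Example 1}

We illustrate Lemma~\ref{lem:rank} on the first example of~\cite{reed}. Here $N=6$, the sensors measure $x_4$ and $x_5$, and the edges are
\begin{align*}
\text{mode 1:}&\quad d\to x_2,\quad x_2\to x_2,\quad x_1\to x_3,\quad x_3\to x_4;\\
\text{mode 2:}&\quad d\to x_2,\quad x_2\to x_3,\quad x_3\to x_5.
\end{align*}
The last three edges of mode~1, the first edge of mode~2 and the two sensors form a matching of size~6. Set these entries to one and the others to zero.

The blocks $H$, $HM_1$ and $HM_1^2$ read off $x_4,x_5,x_3,x_1$. The variables $d$ and $x_2$ are cut off from the sensors, so this realization is not observable. Nevertheless $K$ is injective, because $S^6M_1^6$ reads off $x_2$ and $S^6M_1^5M_2$ reads off $d$. The added blocks in~\eqref{eq:K} spare us from reconnecting $d$ and $x_2$ to the outputs.

\section{Conclusions}\label{sec:conclusions}

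For independent parameters and a switching signal that may be chosen, the criterion of~\cite{reed} reduces to two facts about one matrix $K$. Generically, accessibility makes $K$ annihilate the unobservable subspace, and the rank condition makes $K$ injective. Optimality of the dedicated sensor placement then follows by counting. We have not revisited the cost of verifying the criterion or the algorithms for special classes of systems in~\cite{reed}.

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:signal}:}
A trajectory that starts in $U$ stays in $U\subseteq\ker H$ under every signal. Hence $U=0$ is necessary.

Suppose that $U=0$. Among all signals on intervals $[t_0,t_1]$ with $t_0<t_1<T_f$, choose one that minimizes the dimension of the space $W$ of initial conditions with zero output. Prolonging the signal can only shrink $W$, so every prolongation that ends before $T_f$ leaves $W$ unchanged. Therefore, if $z(t_0)\in W$, then
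\[
He^{s_\ell M_{k_\ell}}\cdots e^{s_1M_{k_1}}z(t_1)=0
\]
for every word $w=(k_1,\dots,k_\ell)$ and all small $s_1,\dots,s_\ell>0$. Differentiating once in each $s_i$ and letting all $s_i\to0$ gives $HM_wz(t_1)=0$. Thus $z(t_1)\in U=0$, and $z(t_0)=0$ because the transition matrix is invertible. So $W=0$, and any prolongation to $T_f$ is a suitable signal.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:nil}:}
The matrix $S$ maps $U$ into itself and $\dim U\le N$. If $S^NU\ne0$, then $S$ has a nonzero complex eigenvalue $\lambda$ on $U$. An associated eigenvector $v\in\mathbb C^N$ satisfies
\begin{equation}\label{eq:eigen}
\sum_{k,j}(M_k)_{ij}v_j=\lambda v_i\quad(1\le i\le N),\qquad
\sum_jH_{ij}v_j=0\quad(1\le i\le q).
\end{equation}
Let $I=\{z_j:v_j\ne0\}$, and scale $v$ so that one coordinate equals~$1$.

There is one equation in~\eqref{eq:eigen} for each vertex of $\mathcal G$, and each free entry occurs in just one equation. If a vertex receives an edge from $I$, then its equation contains a free entry with a nonzero coefficient $v_j$, and can be solved for that entry. Every vertex of $I$ receives such an edge, because its right-hand side $\lambda v_i$ is nonzero. So does some vertex outside $I$, because by~(i) a path leads from $I$ to an output.

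Let $r$ be the number of free entries. We can thus express $|I|+1$ of them rationally in terms of the other $r-|I|-1$, the number $\lambda$, and the $|I|-1$ remaining nonzero coordinates of $v$. All $r$ entries therefore lie in a field generated over $\mathbb Q$ by
\[
(r-|I|-1)+1+(|I|-1)=r-1
\]
numbers. Such a field has transcendence degree at most $r-1$, which contradicts genericity.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:rank}:}
The $N\times N$ minors of $K$ are integer polynomials in the free entries. It therefore suffices to find one realization for which $K$ is injective.

By~(ii), some $N\times N$ minor of $[M_1;\dots;M_m;H]$ has a nonzero term in its expansion, and this term is a matching of size $N$. Set the matched entries to one and all others to zero. The columns of the stacked matrix are now distinct standard basis vectors. Consequently:
\begin{enumerate}
\item[(a)] $[M_1;\dots;M_m;H]$ is injective;
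\item[(b)] each $M_ke_j$ is either zero or a standard basis vector equal to $Se_j$.
\end{enumerate}
Iterating~(b) shows that $M_we_j$ is either zero or $S^{|w|}e_j$. Hence $\im M_w\subseteq\im S^{|w|}$.

Suppose that $Kv=0$ with $v\ne0$. If $|w|<N$ and $M_wv\ne0$, then $HM_wv=0$, so~(a) provides a mode $k$ with $M_kM_wv\ne0$. Starting from the empty word, we obtain a word $w$ of length $N$ with $M_wv\ne0$. Write $M_wv=S^Nu$. Then $S^Nu\ne0$, whereas $S^{2N}u=S^NM_wv=0$. This is impossible, since $\ker S^{2N}=\ker S^N$ for every $N\times N$ matrix.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}:}
Assume (i) and (ii), and take any generic realization. Let $v\in U$. Every $M_wv$ lies in $U$, so it is annihilated by $H$ and, by Lemma~\ref{lem:nil}, by $S^N$. Thus $Kv=0$, and $v=0$ by Lemma~\ref{lem:rank}. Lemma~\ref{lem:signal} now supplies the switching signal.

Conversely, take any realization. If (i) fails, the vertices $z_j$ with no path to an output form a nonempty set that no edge leaves. The corresponding vectors $e_j$ span a subspace of $\ker H$ that is invariant under every $M_k$, so $U\ne0$. If (ii) fails, then $M_1,\dots,M_m,H$ have a common nonzero null vector, and again $U\ne0$. In both cases, Lemma~\ref{lem:signal} shows that no signal gives observability.\qed

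\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:graph}:}
Every $z_j$ has a path to a target-SCC, and a path can leave a target-SCC only by an edge to an output. So the first condition is equivalent to~(i). The proof of Lemma~\ref{lem:rank} shows that (ii) yields a matching of size $N$, and that such a matching yields a realization of rank $N$. So the second condition is equivalent to~(ii).\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:placement}:}
Identify $z_j$ with column $j$, and call the rows of $[\bar M_1;\dots;\bar M_m]$ \emph{mode rows}. By Corollary~\ref{cor:graph}, a set $\mathcal J$ is feasible exactly when it meets every $\mathcal S_i$ and the columns outside $\mathcal J$ can all be matched to mode rows.

Given a feasible $\mathcal J$, take such a matching, and also match each row $i$ of $\bar T$ to a column in $\mathcal J\cap\mathcal S_i$. The $\mathcal S_i$ are disjoint, so the result is a matching of size $N-|\mathcal J|+\alpha$. Hence $|\mathcal J|\ge N+\alpha-\nu$.

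Now let the matching of Step~3 use $a$ mode rows and $b$ rows of $\bar T$, so that $a+b=\nu$. All columns outside the returned set are matched to mode rows. The set meets $\mathcal S_i$ by Step~4 if row $i$ of $\bar T$ is matched, and by Step~5 otherwise. It is therefore feasible, and its size is at most $(N-a)+(\alpha-b)=N+\alpha-\nu$.

All steps except Step~3 take time $O(mN^2)$. Step~3 is a unit-capacity maximum flow problem with $O(mN^2)$ arcs. With the $0/1$ weights of~\cite{reed}, it is a minimum-cost flow problem of the same size. For this subroutine we use~\cite{brand}: on a network with $E$ arcs and polynomially bounded integer data, exact integral maximum flows and minimum-cost flows can be computed deterministically in time $E^{1+o(1)}$. The total time is $(mN^2)^{1+o(1)}$, which is $O((mN+\alpha)^\varsigma)$ for every fixed $\varsigma>2$.\qed

{\small
\begin{thebibliography}{99}

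\bibitem{assadi}
S.~Assadi, S.~Khanna, Y.~Li and V.~M. Preciado.
Complexity of the minimum input selection problem for structural controllability.
\emph{IFAC-PapersOnLine}, 48(22), 2015.

\bibitem{brand}
J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford.
A deterministic almost-linear time algorithm for minimum-cost flow.
In \emph{Proc.\ FOCS}, 2023. arXiv:2309.16629.

\bibitem{lin}
C.-T. Lin.
Structural controllability.
\emph{IEEE Trans.\ Automat.\ Control}, 19(3):201--208, 1974.

\bibitem{liu}
X.~Liu, H.~Lin and B.~M. Chen.
Structural controllability of switched linear systems.
\emph{Automatica}, 49:3531--3537, 2013. arXiv:1106.1703.

\bibitem{murota}
K.~Murota.
\emph{Matrices and Matroids for Systems Analysis}.
Springer, 2000.

\bibitem{olshevsky}
A.~Olshevsky.
Minimum input selection for structural controllability.
arXiv:1407.2884, 2014.

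\bibitem{pequito}
S.~Pequito and G.~J. Pappas.
Structural minimum controllability problem for switched linear continuous-time systems.
\emph{Automatica}, 78:216--222, 2017. arXiv:1507.07207.

\bibitem{reed}
E.~A. Reed, G.~Ramos, P.~Bogdan and S.~Pequito.
Minimum structural sensor placement for switched linear time-invariant systems and unknown inputs.
arXiv:2107.13493, 2021.

\bibitem{reinschke}
K.~J. Reinschke.
\emph{Multivariable Control: A Graph-Theoretic Approach}.
Springer, 1988.

\bibitem{shields}
R.~W. Shields and J.~B. Pearson.
Structural controllability of multiinput linear systems.
\emph{IEEE Trans.\ Automat.\ Control}, 21(2):203--212, 1976.

\bibitem{sun}
Z.~Sun, S.~S. Ge and T.~H. Lee.
Controllability and reachability criteria for switched linear systems.
\emph{Automatica}, 38:775--786, 2002.

\bibitem{zhang}
Y.~Zhang, Y.~Xia and A.~Li.
Generalized cactus and structural controllability of switched linear continuous-time systems.
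\emph{IEEE Trans.\ Automat.\ Control}, 2025.

\end{thebibliography}
}
\end{document}
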